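# The Critical Smoothness for Recovering Local Bandwidth from Level Crossings

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask when the local bandwidth of a time-warped Gaussian signal can be recovered from level crossings while the input spectrum stays fixed. The input has a known bounded spectral density, supported on finitely many bands and locally bounded below inside them. The local bandwidth is an independent stationary process of known law. It is bounded and analytic, with real part at least one, in a strip of half-width $y$. Let $\rho(y)$ be the rate of critical points of the input in that strip and let $D$ be its Landau rate. If $\rho(y)>D$, the optimal mean squared error tends to zero as the record grows and the levels are refined. If $\rho(y)<D$, some local bandwidth of this class cannot be recovered even from the whole trajectory. Hence no strip is wide enough for a lowpass input, whereas any spectral gap gives a finite critical width. If the rate of real extrema exceeds $D$, every warp is recovered from the trajectory, up to an additive constant, without smoothness or stationarity. The case $\rho(y)=D$ is left open.**

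## I. Introduction

A signal of varying bandwidth is commonly modeled as a bandlimited signal read on a deformed clock. The speed of the clock, called the local bandwidth, is needed for sampling and reconstruction [2]–[4]. Pawlak, Rzepka and Miśkowicz [1] estimate it by smoothing the counting process of level crossings. Their asymptotic theory lets the mean bandwidth of the input diverge, because a longer record adds no crossings near the time of interest.

This leaves a more basic question. For an input with a fixed spectrum, do the crossings determine the local bandwidth at all? A fast oscillation may be due to the input or to the clock, and it is not clear that any amount of data can separate the two.

We show that the answer is governed by a sharp threshold. A warp moves the critical points of a signal but preserves the signal values there. If the warp is analytic in a strip, the same holds for the complex critical points in that strip. Recovery is possible when these invariants outnumber the degrees of freedom of the input, and it can fail when they are fewer. For the lowpass input in Example 1 of [1] they are fewer in every strip. Removing an arbitrarily narrow band from that spectrum makes recovery possible in all sufficiently wide strips.

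Section II describes the model and earlier work. Section III develops a sampling theory for the critical points of a Gaussian signal. Section IV states and proves the main theorems. We write $\langle z\rangle=1+|z|$, $\Sigma_y=\{z:|\operatorname{Im}z|<y\}$ and $\Sigma_0=\mathbb R$. A function is *rapidly decreasing* if it is $O(\langle z\rangle^{-N})$ for every $N$. The positive constants $c,C$ may change from line to line.

## II. Time-Warped Signals: The Recovery Problem

By a *band* we mean a symmetric finite union of compact intervals of positive length. Let $Z$ be a real, zero-mean, stationary Gaussian process whose spectral density $s$ is supported on a band $S$ with $r$ components. Throughout, $s$ is bounded, and is bounded away from zero on compact subsets of the interior of $S$. Put $\omega_0=\max S$. The Landau rate [11] is
$$D=|S|/2\pi .$$
The observed signal is
$$X(t)=Z(\theta(t)),\tag{1}$$
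where the *warp* $\theta$ is an increasing homeomorphism of $\mathbb R$. Its derivative $\Omega=\theta'$, when it exists, is the local bandwidth.

For $y>0$, we say that $\Omega$ is *of class* $\mathcal W_y$ if it is a stationary process, independent of $Z$, whose paths extend analytically to $\Sigma_y$ and satisfy there
$$\operatorname{Re}\Omega\ge1,\qquad|\Omega|\le C\tag{2}$$
for some constant $C$. The lower bound is a normalization: a half-width $w$ and a lower bound $\Omega_0$ correspond to $y=w\Omega_0$ after rescaling $t$. We take $\theta(0)=0$. Any other initial value independent of $Z$ gives the same joint law of $(X,\Omega)$.

Let $\mathcal F_n$ be generated by the crossings of the levels $2^{-n}\mathbb Z$ during $[-n,n]$, with their times and labels. The best estimate in mean square is
$$\widehat\Omega_n(t)=\mathbb E[\Omega(t)\mid\mathcal F_n].\tag{3}$$
The $\sigma$-fields $\mathcal F_n$ increase to the one generated by $X$. Thus (3) is consistent exactly when $\Omega(t)$ is almost surely a function of $X$.

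The consistency theorems for deformations in [1], [5], [6] use arbitrarily high frequencies or arbitrarily fine scales of the input. Results on recovery from crossings at a fixed bandwidth, from Logan's theorem [9] to the recent work [10], take the clock as known.

Two deterministic results are closer to our question. Clark conjectured that only affine warps can take a bandlimited function to another one, and Xia and Zhang [7] proved this for entire warps. MacLane proved that, within a class of entire functions having only real critical points, the critical values determine the function up to an affine change of variable; see [8]. Neither result applies here. Our warps need not be entire, and a positive proportion of the critical points of $Z$ are non-real.

## III. Sampling at Critical Points

Let $PW(S)$ be the space of functions in $L^2(\mathbb R)$ with spectrum in $S$. Let $\mathcal B(S)$ consist of the real functions with spectrum in $S$ and $\|f\|_*=\sup_t|f(t)|/\langle t\rangle<\infty$.

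Such functions are reproduced by convolution with a bandlimited Schwartz kernel. They are therefore entire, and each derivative is $O(\|f\|_*\langle z\rangle)$ in every strip. A real process with spectrum in $S$ and bounded second moment lies in $\mathcal B(S)$ almost surely, since $\int f^2\langle t\rangle^{-2}dt$ has finite mean.

### A. The Rice Formula in a Strip

Let $\rho(y)$ be the mean number of zeros of $Z'$ in $\Sigma_y$ per unit length. As $Z$ is ergodic, this is also their almost sure density. Feldheim's formula [12], applied to $Z'$, gives
$$\rho(y)=\frac{v'(y)}{2\pi\sqrt{v(y)^2-v(0)^2}},\qquad v(y)=\int\omega^2\cosh(2y\omega)\,s(\omega)\,d\omega .\tag{4}$$
Its limit at zero is the Rice rate of extrema, $\rho(0)=\pi^{-1}\sqrt{\mu_4/\mu_2}$, where $\mu_k=\int\omega^ks(\omega)d\omega$. Its limit at infinity is $\omega_0/\pi>\rho(0)$. Being nondecreasing and analytic for $y>0$, the function $\rho$ is strictly increasing.

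**Lemma 1.** For each $Y>0$ there is $\nu>0$ such that, almost surely, $|Z'(z)|+|Z''(z)|\ge c\langle z\rangle^{-\nu}$ on $\Sigma_Y$ with a random $c>0$.

*Proof.* By the Borel–Cantelli lemma it suffices to bound, by a positive power of $\epsilon$, the probability that $|Z'|+|Z''|<\epsilon$ somewhere in $[0,1]\times[-Y,Y]$. Outside an event of probability $O(\epsilon)$, both $Z''$ and $Z'''$ are bounded there by $L=\log(1/\epsilon)$.

The covariance determinant of $(Z'(z),Z''(z))\in\mathbb R^4$ is analytic in $\operatorname{Im}z$ and positive off the real axis. So this vector has density at most $C|\operatorname{Im}z|^{-N}$ for some $N\ge1$. Put $\epsilon_1=\epsilon^{1/N}$. An $\epsilon$-net bounds the contribution of $|\operatorname{Im}z|\ge\epsilon_1$ by $C\epsilon^{-2}(L\epsilon)^4\epsilon^{-1}$. An $\epsilon_1$-net of $[0,1]$ bounds the rest by $C\epsilon_1^{-1}(L\epsilon_1)^2$. ∎

We also use the Palm law of $Z$ seen from a real extremum [13]. It has density proportional to $|Z''(0)|$ with respect to the Gaussian law conditioned on $Z'(0)=0$. It is preserved by the shift to the next extremum, and the mean gap is finite. It has the same translation-invariant null events as the law of $Z$.

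### B. Stationary Subspaces and Their Dimension

Consider a probability space with an invertible measure-preserving map $\sigma$. We use the following terms.

- A *clock* is a strictly increasing random sequence $(\tau_j)_{j\in\mathbb Z}$ with $\tau_0=0$, $\mathbb E\tau_1<\infty$ and $\tau_j\circ\sigma=\tau_{j+1}-\tau_1$. When two clocks occur together, we require $\tilde\tau_j/\tau_j\to1$.
- A *signal* with clock $\tau$ is a random function with $f\circ\sigma=f(\cdot+\tau_1)$. It is an *input* if it has the law of $Z$ or the Palm law.
- A *critical set* of an input $f$ is a random set $\Lambda$ of zeros of $f'$ in a fixed strip, closed under conjugation, with $\Lambda\circ\sigma=\Lambda-\tau_1$. Its mean number of points with real part in $[0,\tau_1)$ must be finite. Its density is denoted by $d(\Lambda)$.

We may enlarge the space by additional randomness whose conditional law respects $\sigma$.

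The intervals $[\tau_j,\tau_{j+1})$ split $L^2(\mathbb R)$ and $\ell^2(\Lambda)$ into blocks, which $\sigma$ shifts. We work in finite sums of spaces $PW(S')$ and $\ell^2(\Lambda)$, each with its clock. A random subspace or operator is *stationary* if $\sigma$ acts on it by this shift. Bounds on operator norms are nonrandom.

Let $1_T$ project onto the blocks with $j\ge0$ and $\tau_{j+1}\le T$, which we call the *window*. Define
$$\operatorname{Tr}A=\lim_{T\to\infty}T^{-1}\operatorname{tr}(1_TA1_T),\qquad\operatorname{Dim}V=\operatorname{Tr}P_V,$$
where $P_V$ is the orthogonal projection onto $V$. Then $\operatorname{Dim}PW(S')=|S'|/2\pi$ and $\operatorname{Dim}\ell^2(\Lambda)=d(\Lambda)$. This is the von Neumann dimension, and the next lemma is standard; compare [11], [14]. Statements about these objects are understood to hold almost surely.

**Lemma 2.** Let $V$ be a stationary closed subspace and $A$ a bounded stationary operator.

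(a) $\operatorname{Dim}$ is additive on orthogonal sums and continuous on increasing sequences, and $\operatorname{Dim}V=0$ implies $V=0$.

(b) $\operatorname{Dim}V=\operatorname{Dim}(V\cap\ker A)+\operatorname{Dim}\overline{AV}$.

(c) The operator $1_TP_V1_T$ has $(\operatorname{Dim}V+o(1))T$ eigenvalues in $[1/2,1]$.

(d) If $A$ is normal and $AV\subset V$, then $A$ commutes with $P_V$.

*Proof.* Write $P=P_V$ and let $\mathcal I$ be the invariant $\sigma$-field. By Birkhoff's theorem,
$$\operatorname{Tr}A=\mathbb E[\operatorname{tr}A_{00}\mid\mathcal I]\,/\,\mathbb E[\tau_1\mid\mathcal I],$$
which gives (a). By stationarity, $\sum_j\|A_{0j}\|_{HS}^2$ and $\sum_j\|A_{j0}\|_{HS}^2$ have the same conditional mean. Hence $\operatorname{Tr}A^*A=\operatorname{Tr}AA^*$. Applied to the partial isometry in the polar decomposition of $AP$, this gives (b).

Put $Q=1_TP1_T$. Birkhoff's theorem for $\sum_{|j|\le R}\|P_{0j}\|^2_{HS}$, followed by $R\to\infty$, shows that $\operatorname{tr}(Q-Q^2)=o(T)$. This proves (c). In case (d),
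$$\operatorname{Tr}PAA^*P=\operatorname{Tr}PA^*AP=\operatorname{Tr}PA^*PAP=\operatorname{Tr}PAPA^*P,$$
so $(1-P)A^*P=0$. ∎

The sampling operator of $\Lambda$ is $Eh=(w_xh(x))_{x\in\Lambda}$. The stationary weights $w_x=w_{\bar x}\in(0,1]$ are chosen to make it bounded. By the Plancherel–Pólya inequality, it suffices that $1/w_x$ be at least the number of points of $\Lambda$ within distance one of $x$. For uniformly separated sets we may take $w_x=1$.

### C. Linearized Constraints

Let $f,g$ be inputs and $\Lambda$ a critical set of $f$. A *matching* is a stationary bijection $x\mapsto\tilde x$ from $\Lambda$ onto a critical set of $g$ which commutes with conjugation and satisfies
$$g(\tilde x)=f(x),\qquad\tilde x/x\to1\quad(|x|\to\infty).$$

The next lemma says that equations satisfied by a Gaussian signal must leave room for all its degrees of freedom. The underlying principle is that of information dimension in analog compression [15].

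**Lemma 3.** Let $\Lambda$ be a critical set of an input $f$, and let $g\in\mathcal B(S')$ be a signal. Define $\mathcal T\subset PW(S)\oplus PW(S')$ in either of two cases.

(I) The signal $g$ is an input, $S'=S$, and a matching is given. Then $(h,k)\in\mathcal T$ means that $h(x)=k(\tilde x)$ on $\Lambda$.

(II) The signal $g$ has the clock of $f$, and $g=g^{(j)}=0$ on $\Lambda$ for a fixed $j\ge0$. Then $(h,k)\in\mathcal T$ means that $f''k^{(l)}=g^{(l+1)}h'$ on $\Lambda$ for $l=0$ and $l=j$.

In both cases $\operatorname{Dim}\mathcal T\ge D$. Suppose further, in case (II), that $g$ has been adjoined as a conditionally centered Gaussian process with covariance $P_K$, for a stationary subspace $K\subset PW(S')$ closed under conjugation. Then $\operatorname{Dim}\mathcal T\ge D+\operatorname{Dim}K$.

*Proof.* In this proof we use real functions and sequences with $\pi_{\bar x}=\overline{\pi_x}$. This does not change dimensions. Regard the positions as additional unknowns in the equations
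$$\text{(I)}\ \ f'(x)=g'(\tilde x)=f(x)-g(\tilde x)=0,\qquad\text{(II)}\ \ f'(x)=g(x)=g^{(j)}(x)=0.\tag{5}$$
Let $L$ be their linearization, acting on $(h,k)$ and on square-summable displacements of the positions. Multiply its rows by stationary weights in $(0,1]$ so that $L$ is bounded.

Critical points are simple by Lemma 1, so in $\ker L$ the displacements are determined by $(h,k)$. Eliminating them embeds $\ker L$ in $\mathcal T$. It suffices to prove $\operatorname{Dim}\ker L\ge\Delta$, where $\Delta$ is the claimed bound.

Otherwise there are constants $\Delta_0,\epsilon>0$ and an event $\mathcal E$ of positive probability on which
$$\operatorname{Dim}\ker L<\Delta_0-8\epsilon,\qquad\Delta>\Delta_0 .$$
Shrinking $\mathcal E$, we may assume that $\|f\|_*,\|g\|_*\le C$ there and that the almost sure limits used below are uniform on $\mathcal E$. Put $D'=|S'|/2\pi$.

*Step 1: finite-dimensional approximation.* Let $u$ consist of $f$, $g$ and the positions belonging to the window. The positions have $n=O(T)$ real coordinates. For a small $\eta>0$, a fixed $Y$ and large $T$, they lie at distance at least one from the boundary of
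$$J=[-\eta T,(1+\eta)T]\times[-Y,Y].$$
Let $\|u\|$ be the maximum of the moduli of the positions and the suprema of $|f|,|g|$ on $J$.

Extend $f$ periodically from $[-2\eta T,(1+2\eta)T)$. Convolve the extension with a real Schwartz function whose transform equals one near $S$ and vanishes outside $S+[-\eta,\eta]$. The result is a trigonometric polynomial $\Pi f$ with
$$\sup_J|f-\Pi f|\le C_NT^{-N}\|f\|_*\quad\text{for every }N.\tag{6}$$
Treat $g$ likewise and leave the positions unchanged. For small $\eta$, the resulting linear map $\Pi$ has rank at most $(D+D'+\epsilon)T+n$.

*Step 2: covering the solutions.* Apply Lemma 2(a)–(c) to the spectral subspace of $LL^*$ for $[c,\infty)$, with $c$ small. We obtain a subspace $U$ of the equation space of the window on which $\|L^*v\|^2\ge c\|v\|^2/2$, with
$$\dim U\ge(D+D'-\Delta_0+6\epsilon)T+n .$$
Hence $M=P_UL$ has a right inverse of norm $O(1)$. By (6) and a Neumann series, it has such a right inverse $R$ with values in the range of $\Pi$, normed by $\|\cdot\|$. In this norm $\|M\|=O(\sqrt T)$. The map $\Gamma=(1-RM)\Pi$ takes values in $\ker M\cap\operatorname{ran}\Pi$, whose dimension is at most $(\Delta_0-5\epsilon)T$.

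Divide $\mathcal E$ into at most $T^{CT}$ cells. In each cell, the numbers of real and non-real positions are fixed and $u$ varies by at most $T^{-3}$. This is possible by (6), since $\|u\|=O(T)$. Use the operators $M,R,\Gamma$ of one reference outcome throughout each cell.

Two points $u_1,u_2$ of a cell both solve (5). The mean value theorem and Cauchy's estimates therefore give $\|M(u_1-u_2)\|\le CT^{-1}\|u_1-u_2\|$. Together with (6), this yields, for any fixed $N$ and large $T$,
$$\|u_1-u_2\|\le2\|\Gamma u_1-\Gamma u_2\|+T^{-N}.$$
Also $\|\Gamma u\|\le T^2$. So the pairs $(f,g)$ arising on $\mathcal E$ are covered by at most
$$T^{CT+N(\Delta_0-5\epsilon)T}\tag{7}$$
balls of radius $5T^{-N}$, where $C$ does not depend on $N$.

*Step 3: the probability of a ball.* The covariance operator of $Z$ dominates $cP_{PW(S'')}$ for any band $S''$ in the interior of $S$. By Lemma 2(c), its compression to $L^2[0,T]$ has at least $(D-\epsilon)T+1$ eigenvalues above a positive constant. Conditioning on $Z'(0)=0$ removes at most one of them, and the Palm density is bounded on $\mathcal E$.

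On one of our balls, each corresponding independent Gaussian coordinate is confined to an interval of length $CT^{1/2-N}$. Under the additional hypothesis of the lemma, the same argument applies conditionally to $g$, using the eigenvalues of $1_TP_K1_T$. In either case the part of $\mathcal E$ in one ball has probability at most $T^{CT-N(\Delta_0-2\epsilon)T}$.

Multiply this by (7), choose $N$ large, and let $T\to\infty$. We get $\mathbb P(\mathcal E)=0$, a contradiction. ∎

### D. Critical Points Are in General Position

For a multiband space, the density of a set does not usually determine the rank of its sampling operator. For critical sets it does. This is an analogue of the general position theorem for hyperplane sections of a curve [16].

**Lemma 4.** Let $\Lambda$ be a critical set of an input, and let $S'\subset S$ be a band. Then
$$\operatorname{Dim}\overline{E\,PW(S')}=\min\{d(\Lambda),|S'|/2\pi\}.$$

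*Proof.* Let $\mathcal N=(E\,PW(S'))^\perp$. By Lemma 2 it suffices to show that $E$ is injective on $PW(S')$ whenever $\mathcal N\ne0$.

If stationary subsets $\Lambda_M$ increase to $\Lambda$, then $\mathcal N\cap\ell^2(\Lambda_M)$ increases to a dense subspace of $\mathcal N$. Indeed, its dimension is at least $\operatorname{Dim}\mathcal N-d(\Lambda\setminus\Lambda_M)$. Injectivity on a subset implies injectivity on $\Lambda$. We may therefore assume that $|f''|\ge c$ on $\Lambda$. Discarding the points where all vectors of $\mathcal N$ vanish, we may also assume that $(P_{\mathcal N})_{xx}>0$ for every $x$.

Let $K$ be the kernel of $E$ in $PW(S')$, and adjoin a Gaussian $g$ with covariance $P_K$. It vanishes on $\Lambda$. Put $m_x=g'(x)/f''(x)$. By Lemma 3(II) with $j=0$, the pairs $(h,k)$ with $k(x)=m_xh'(x)$ on $\Lambda$ have dimension at least $D+\operatorname{Dim}K$. Their projection to $h$ has kernel $K$, so its range is dense in $PW(S)$.

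Let $\mathcal N_M$ consist of the vectors of $\mathcal N$ supported where $|m_x|\le M$. For $a\in\mathcal N_M$ and each such pair,
$$(Eh',\bar ma)_{\ell^2}=(Ek,a)_{\ell^2}=0 .$$
Derivatives are dense in $PW(S)\supset PW(S')$, so $\bar ma\in\mathcal N_M$. Apply Lemma 2(d) and let $M\to\infty$. This gives
$$(m_x-m_{x'})(P_{\mathcal N})_{xx'}=0 .$$

Join $x$ to $x'$ when $(P_{\mathcal N})_{xx'}\ne0$. Along each edge, $m_x-m_{x'}$ has conditional variance zero. Thus $k'/f''$ is constant on each component of this graph, for every $k\in K$.

The components are infinite, because linear independence of exponentials excludes finitely supported nonzero vectors from $\mathcal N$. Since $k'$ tends to zero in the strip and $|f''|\ge c$ on $\Lambda$, we conclude that $k'=0$ on $\Lambda$. Hence $K$ is closed under differentiation. Its elements vanish to infinite order on the nonempty set $\Lambda$, and $K=0$. ∎

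## IV. The Threshold for Local Bandwidth Recovery

We return to the model (1), under the assumptions of Section II.

**Theorem 1.** Let $y>0$.

(a) If $\rho(y)>D$, then every $\Omega$ of class $\mathcal W_y$ is almost surely a measurable function of $X$. In particular, $\mathbb E[(\widehat\Omega_n(t)-\Omega(t))^2]\to0$ for every $t$.

(b) If $\rho(y)<D$, then there are an $\Omega$ of class $\mathcal W_y$ and $c>0$ such that
$$\mathbb E[(\widehat\Omega-\Omega(t))^2]\ge c$$
for every $t$ and every measurable function $\widehat\Omega$ of the whole trajectory of $X$.

Part (b) also bounds from below the worst-case risk over deterministic local bandwidths satisfying (2), for any choice of levels. When the real extrema alone exceed the Landau rate, no assumption on the warp is needed.

**Theorem 2.** If $\rho(0)>D$, there is a set $\mathcal G$ of paths with $\mathbb P(Z\in\mathcal G)=1$ such that the ordered sequence of extreme values of any $f\in\mathcal G$ determines it, within $\mathcal G$, up to translation. For all $f\in\mathcal G$ and all warps $\theta$, the function $f\circ\theta$ determines $\theta$ up to an additive constant.

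Theorem 1 identifies the critical width
$$y^*=\inf\{y>0:\rho(y)>D\}.$$
It is infinite if $S$ is an interval and zero if $\rho(0)\ge D$. In all other cases it is the unique positive solution of $\rho(y^*)=D$.

**Example 1.** Let $s$ be constant on $[-\omega_0,\omega_0]$, as in [1]. Then $\rho(y)/D$ increases from $\sqrt{3/5}$ towards one. Theorem 1(b) applies for every $y$.

**Example 2.** Let $s$ be constant on $a\le|\omega|\le\omega_0$ and put $q=a/\omega_0$. Theorem 2 applies when
$$3(1-q^5)>5(1-q^3)(1-q)^2,$$
that is, for $q>q^*\approx0.2214$. For $0<q<q^*$ the critical width is finite and positive. For large $y$, (4) gives $\pi\rho(y)=\omega_0-1/(2y)+O(y^{-2})$. Hence $y^*\sim1/(2a)$ as $a\to0$.

### A. Recovery above the Landau Rate

The main step recovers sampling positions from the space of sampled sequences. Its finite analogue is the recovery of the evaluation points of a Reed–Solomon code [17]. For the link between division properties and commutators of finite rank, compare [18].

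**Lemma 5.** Let $y\ge0$ and $\rho(y)>D$. Let $f,g$ be inputs, with a matching defined on the set $\Lambda$ of all critical points of $f$ in $\Sigma_y$. Then $\tilde x-x$ equals a real random constant $b$, and $g(\cdot+b)=f$.

*Proof.* *Step 1: the sample spaces coincide.* Using common weights, let $E$ and $\tilde E$ sample $PW(S)$ at the points $x$ and $\tilde x$. Both are injective by Lemma 4, so their closed ranges have dimension $D$. By Lemma 3(I), the intersection of these ranges has dimension at least $D$. They are therefore the same space $W\subset\ell^2(\Lambda)$.

For a critical set $B\subset\Lambda$, let $W(B)$ consist of the vectors of $W$ vanishing on $B$. Lemma 4 gives
$$\operatorname{Dim}W(B)=\max\{D-d(B),0\}.\tag{8}$$

For $z=\pm\mathrm iT$ with $T$ large, put
$$R_z=\operatorname{diag}\frac1{x-z},\qquad\tilde R_z=\operatorname{diag}\frac1{\tilde x-z}.$$
A function $h\in PW(S)$ is a sum of $r$ terms, one for each component of $S$. If all of them vanish at $z$, then $h/(\cdot-z)\in PW(S)$. By density, each of $R_z,\tilde R_z$ maps a subspace of $W$ of codimension at most $r$ into $W$. Being diagonal, they have the same property on every $W(B)$.

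*Step 2: reduction to real points.* Let $\Lambda_0=\{x_j\}$ be the real points of $\Lambda$ in increasing order. Form $A$ by keeping each non-real conjugate pair independently with a probability $p\in[0,1)$ such that
$$D-\rho(0)<d(A)<D .$$
This is possible because $\rho(y)>D$. By (8), $W(A\cup\Lambda_0)=0$.

Let $U$ be the closure of the restriction of $W(A)$ to $\Lambda_0$, and let $P=P_U$. Then
$$0<\operatorname{Dim}U=D-d(A)<d(\Lambda_0).$$
On $\ell^2(\Lambda_0)$, the operator $(1-P)R_zP$ has rank at most $r$, and $R_z^*=R_{\bar z}$. Hence $[R_z,P]$ has rank at most $2r$. The same holds for $[\tilde R_z,P]$.

Join two points of $\Lambda_0$ when the corresponding entry of $P$ is nonzero. We claim that this graph is connected. By (8), there is no point at which all of $U$ vanishes. Since $P$ is not the identity, some component has at least two points. Each such component contributes a nonzero block to $[R_z,P]$, so there are at most $2r$ of them.

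Choose one of these components uniformly at random. It is a critical set $B$, and $U$ splits as $U_B\oplus U_{\Lambda_0\setminus B}$ with $U_B\ne\ell^2(B)$. By (8),
$$\operatorname{Dim}U_B=\min\{d(B),D-d(A)\}.$$
As this is less than $d(B)$, it equals $\operatorname{Dim}U$. Thus $U$ vanishes off $B$, and $B=\Lambda_0$.

*Step 3: the real positions.* Put
$$e_j=\frac1{x_j-\mathrm iT}-\frac1{\tilde x_j-\mathrm iT}.$$
Since $\tilde x_j/x_j\to1$, we have $\sup_j|e_j|=o(1/T)$. The commutator of $\operatorname{diag}(e_j)$ with $P$ has rank at most $4r$, and hence trace norm $o(1/T)$. In particular, for fixed $k$,
$$\sum_j|P_{j,j+k}|\,|e_j-e_{j+k}|=o(1/T).\tag{9}$$

Suppose that, for some $j$, we have $P_{j,j+k}\ne0$ and the increments $\delta_j=x_{j+k}-x_j$ and $\tilde\delta_j=\tilde x_{j+k}-\tilde x_j$ differ. For some rational $c>0$, the indices with
$$|P_{j,j+k}|>c,\qquad|\delta_j-\tilde\delta_j|>c,\qquad|\delta_j|+|\tilde\delta_j|<1/c$$
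form a nonempty stationary set, which therefore has positive density. Uniformly over these indices with $0\le x_j\le T$,
$$e_j-e_{j+k}=\frac{\delta_j-\tilde\delta_j+o(1)}{(x_j-\mathrm iT)^2}.$$
Their contribution to (9) is at least a constant times $1/T$, a contradiction.

By connectedness, $\tilde x-x$ is a constant $b$ on $\Lambda_0$. Replace $g$ by $g(\cdot+b)$ and $\tilde x$ by $\tilde x-b$. Then $g$ has the clock of $f$, and $W$ is unchanged.

*Step 4: the complex positions.* The operator $R_z-\tilde R_z$ now maps a subspace of $W(A)$ of finite codimension into $W(A\cup\Lambda_0)=0$. So the restriction of $W(A)$ to $B=\{x\notin A:\tilde x\ne x\}$ has finite rank. By (8), $B$ is empty. Each point is left out of $A$ with conditional probability at least $1-p>0$. Hence $\tilde x=x$ on all of $\Lambda$.

*Step 5: the signals.* The signal $u=f-g\in\mathcal B(S)$ satisfies $u=u'=0$ on $\Lambda$. Suppose that $u^{(j)}=0$ on $\Lambda$ for some $j\ge1$, and apply Lemma 3(II) to $(f,u)$. The equation with $l=0$ says that $Ek=0$, so $k=0$. The equation with $l=j$ then gives $u^{(j+1)}h'=0$ on $\Lambda$ for a space of functions $h$ of dimension $D$, that is, for all $h\in PW(S)$. Thus $u^{(j+1)}=0$ on $\Lambda$. By induction and analyticity, $u\equiv0$. ∎

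*Proof of Theorem 1(a).* Let $(f,\theta)$ and $(g,\tilde\theta)$ be conditionally independent copies of $(Z,\theta)$ given $X$. The map
$$(f,\theta)\mapsto\big(f(\cdot+\theta(1)),\ \theta(\cdot+1)-\theta(1)\big)$$
preserves the law of $(Z,\theta)$ and shifts $X$ by one. Acting on both copies, it preserves their joint law. Thus $f,g$ are inputs with clocks $\theta(j),\tilde\theta(j)$. Counting the extrema of $X$ in both clocks shows that $\tilde\theta(t)/\theta(t)\to1$ as $|t|\to\infty$.

By (2), on $\Sigma_y$ we have
$$|\theta(z)-\theta(z')|\ge|z-z'|,\qquad|\operatorname{Im}\theta(z)|\ge|\operatorname{Im}z| .$$
So $\theta$ is injective, and $\theta(\Sigma_y)\cap\Sigma_y$ is open and closed in $\Sigma_y$. Hence $\varphi=\tilde\theta\circ\theta^{-1}$ is defined on all of $\Sigma_y$. It is injective and analytic with bounded derivative, and $f=g\circ\varphi$ there.

Therefore $\tilde x=\varphi(x)$ is a matching. By Lemma 5, $g(\cdot+b)=f$ and $\varphi(x)=x+b$ at every extremum. Since $f$ is strictly monotone between extrema, $\varphi(t)=t+b$ for all real $t$. The two copies have the same local bandwidth, so the conditional law of $\Omega$ given $X$ is a point mass. Martingale convergence completes the proof. ∎

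*Proof of Theorem 2.* Take two copies $f,g$ of the Palm law that are conditionally independent given the sequence of extreme values. Their joint law is preserved by the shift to the next extremum. Their extrema $x_j,\tilde x_j$ are clocks, both asymptotic to $j/\rho(0)$, and $x_j\mapsto\tilde x_j$ is a matching. Lemma 5 with $y=0$ gives $f=g$. Hence there is a Borel map $\mathcal R$ with $f=\mathcal R((f(x_j))_j)$ almost surely under the Palm law.

Let $\mathcal G$ consist of the paths for which this identity holds after translation to each extremum. This set is translation invariant and has probability one. If $f\in\mathcal G$, then $X=f\circ\theta$ has the same ordered extreme values as $f$, so $\mathcal R$ returns a translate of $f$. Inverting that translate on each interval of monotonicity and composing with $X$ gives $\theta$ up to a constant. ∎

### B. Ambiguity below the Landau Rate

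We shall move the input and the warp together so that $X$ does not change. This requires a variation of the input that vanishes at all its critical points in a strip, and that depends regularly on the input. Below, "holomorphic" in a sequence of variables means holomorphic in each finite subset of them.

We use the Beurling–Malliavin theorem [19] in Redheffer's form [20]. Suppose that distinct nonzero complex numbers $b$ are assigned distinct nonzero integers $n_b$ such that $\sum_b|1/b-\beta/n_b|<\infty$, where $\beta>0$. Then, for every $a>\pi\beta$, some nonzero function in $PW([-a,a])$ vanishes at every $b$.

**Lemma 6.** Let $y_1>0$ and $\rho(y_1)<D$. There are $p\ge2$, $\lambda>0$ and a real Schwartz function $\phi$, with compact spectrum in the interior of $S$, such that the following holds for almost every path $f$ of $Z$ and all sufficiently small $\epsilon>0$. For complex $|\xi_k|<3$, put
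$$f_\xi=f+\epsilon\sum_{k\in\mathbb Z}\langle k\rangle^{-p}\xi_k\,\phi(\cdot-k\lambda).\tag{10}$$
There are analytic functions $q_\xi\not\equiv0$ on $\Sigma_{y_1}$, holomorphic in $\xi$, such that $q_\xi,q_\xi',q_\xi''$ are rapidly decreasing uniformly in $\xi$, and $V_\xi=q_\xi f_\xi'$ satisfies
$$V_\xi=\sum_kV_\xi(k\lambda)\,\phi(\cdot-k\lambda).\tag{11}$$

*Proof.* Choose a band $S'$ and $\eta>0$ with $S'+[-3\eta,3\eta]\subset S$ and $\rho(y_1)<D'=|S'|/2\pi$. Put $\beta=\eta/2\pi$. Choose $y_1<y_2<y_3$ with
$$\rho(y_3)<D',\qquad\rho(y_3)-\rho(y_2)<\beta/4 .$$
Take $\lambda<\pi/\omega_0$, and take $\phi$ with transform equal to $\lambda$ on $S'+[-2\eta,2\eta]$. By the sampling theorem, (11) holds for every Schwartz function with spectrum in that set.

*Step 1: interpolation at most points.* Let $\Lambda_M$ consist of the zeros of $f'$ in $\overline{\Sigma}_{y_2}$ at distance at least $1/M$ from all other zeros. Call a zero $a\in\Sigma_{y_2}$ *good* if its distance from the other zeros exceeds $1/M$ and some $\ell\in PW(S')$ satisfies
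$$\|\ell\|_2<M',\qquad|\ell(a)-1|<\alpha,\qquad|\ell(x)|<\alpha\quad(x\in\Lambda_M,\ 0<|x-a|\le R).$$
The other zeros in $\Sigma_{y_2}$ are *bad*. Fix a Schwartz function $\chi$ with spectrum in $[-\eta,\eta]$ and $\chi(0)=1$. For good $a$, put $\ell_a=\ell\,\chi(\cdot-a)$.

The constants are chosen in the following order.

1. Take $M$ so large that the zeros failing the separation condition have mean density less than $\beta/8$.
2. The sums $\sum_a|\chi(z-a)|$ over $1/M$-separated subsets of the strip are bounded there by some $C_M$. Put $\alpha=1/(8C_M)$.
3. By Lemma 4, sampling $PW(S')$ on $\Lambda_M$ has dense range. So for large $M'$ the good points have mean density greater than $\rho(y_2)-\beta/4$, whatever $R$ is.
4. Since $\chi$ is rapidly decreasing, we can take $R$ so large that
$$\sum_{a\text{ good}}|\ell_a(a')-\mathbf 1(a=a')|\le1/4\quad\text{for every good }a'.\tag{12}$$

*Step 2: counting the bad points.* We claim that the number of bad points with real part in an interval $I$ of large integer length $n$ exceeds $0.9\beta n$ with probability $O(1/n)$.

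The number of good points with real part in $(0,1)$ is bounded. On functions with simple critical points, it is lower semicontinuous for the supremum norm on a fixed large disc. It is therefore an increasing limit of Lipschitz functionals. Choose one, $H$, with mean greater than $\rho(y_2)-\beta/2$.

Since $s$ is bounded, the Cameron–Martin norm dominates a multiple of the $L^2$ norm. By the Plancherel–Pólya inequality, a sum of $n$ integer translates of $H$ is $C\sqrt n$-Lipschitz in Cameron–Martin directions. The Gaussian Poincaré inequality shows that this lower bound for the number of good points has variance $O(n)$.

For the total number of points, take smooth cutoffs $\chi_1,\chi_2$ with values in $[0,1]$. Let $\chi_1=1$ on $I$, with support in its unit neighborhood and derivatives bounded independently of $n$. Let $\chi_2=1$ on $[-y_2,y_2]$, with support in $(-y_3,y_3)$. The total number is at most
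$$\frac1{2\pi}\iint\big(\chi_1''(t)\chi_2(v)+\chi_1(t)\chi_2''(v)\big)\log|Z'(t+\mathrm iv)|\,dt\,dv,$$
whose mean is at most $(n+2)\rho(y_3)$.

The first term has variance $O(1)$, as $\log|Z'|$ has bounded second moment in the strip. On the support of $\chi_2''$, the planar Gaussian vector $Z'(z)$ is uniformly nondegenerate. Since $\log|\cdot|$ is even, its Hermite expansion gives
$$|\operatorname{Cov}(\log|Z'(z)|,\log|Z'(z')|)|\le C\big(|R_1(z-z')|^2+|R_1(z-\bar z')|^2\big).$$
Here $R_1$ is the covariance function of $Z'$, which is square integrable on horizontal lines, uniformly in a strip. The second term thus has variance $O(n)$. Chebyshev's inequality proves the claim.

Apply the claim and the Borel–Cantelli lemma to the intervals $\pm[j^3,(j+1)^3]$. Fix one good point $a_0$, and let $B$ consist of $a_0$ and the bad points. Almost surely, the points $b\in B$ can be assigned distinct nonzero integers with $b-n_b/\beta=O(|n_b|^{2/3})$.

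The Beurling–Malliavin theorem now gives a nonzero function with spectrum in $[-3\eta/4,3\eta/4]$ that vanishes on $B$. Multiplying by a narrowband Schwartz function, we obtain $G\not\equiv0$ with spectrum in $[-\eta,\eta]$, vanishing on $B$ and rapidly decreasing in every strip.

*Step 3: following the zeros.* Take $\nu$ from Lemma 1 for the strip $\Sigma_{y_3+1}$, and put $p=2\nu+2$. Recall that $f'''=O(\langle z\rangle)$. Around the zeros $x\in\Sigma_{y_2}$ of $f'$ we can thus place disjoint discs, of radius $c\langle x\rangle^{-\nu-1}$ with $c$ small, on which $|f''-f''(x)|\le|f''(x)|/2$.

On the boundaries of these discs, $|f'(z)|\ge c'\langle z\rangle^{-2\nu-1}$. The same bound holds outside the discs in a strip slightly wider than $\Sigma_{y_1}$. Otherwise Lemma 1 and Rouché's theorem would produce a zero whose disc contains $z$.

The perturbation in (10) and its derivatives are $O(\epsilon\langle z\rangle^{-p})$. For small $\epsilon$, the lower bound therefore persists for $f_\xi'$, with $c'/2$ in place of $c'$. Each disc contains exactly one zero $x(\xi)$ of $f_\xi'$. It is holomorphic in $\xi$, and
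$$|x(\xi)-x|\le C\epsilon\langle x\rangle^{-2}.\tag{13}$$
These displacements are summable. Put
$$G_\xi(z)=G(z)\prod_{b\in B}\frac{z-b(\xi)}{z-b}.$$
The partial products are uniformly bounded on the lines $|\operatorname{Im}z|=y_3+1$. Their products with $G$ are entire, with spectrum in $[-\eta,\eta]$. By the maximum principle in the strip, $G_\xi$ is rapidly decreasing there, uniformly in $\xi$. Its spectrum also lies in $[-\eta,\eta]$.

By (12) and (13), the matrix $(\ell_a(a'(\xi)))_{a',a}$, indexed by the good points, is within $1/2$ of the identity on $\ell^\infty$. A Neumann series gives bounded coefficients $c_a(\xi)$, holomorphic in $\xi$, such that $\sum_ac_a(\xi)\ell_a$ equals one at $a_0(\xi)$ and vanishes at $a'(\xi)$ for every other good $a'$. Set
$$V_\xi=G_\xi\sum_ac_a(\xi)\ell_a .$$
This function is nonzero and rapidly decreasing. It has spectrum in $S'+[-2\eta,2\eta]$ and vanishes at every $x(\xi)$.

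Hence $q_\xi=V_\xi/f_\xi'$ is analytic in a strip wider than $\Sigma_{y_1}$. It is rapidly decreasing outside the discs by the lower bound on $f_\xi'$, and inside them by the maximum principle. Cauchy's estimates handle its derivatives. ∎

We also need a form of the divergence formula of Malliavin calculus [21].

**Lemma 7.** Let $\zeta_i$ be independent, with density $\varpi(u)$ proportional to $(1-u^2)^3$ on $[-1,1]$. Let $0<r_i\le1$. Suppose that each $b_i(\zeta)$ is real on the cube, and is holomorphic and bounded by $B_i$ when every $\zeta_j$ is within $r_j$ of $[-1,1]$. If $\sum_i(B_i/r_i)^2<\infty$, then there is $\delta\in L^2$ such that
$$\mathbb E[F\delta]=\mathbb E\sum_ib_i\partial_iF\tag{14}$$
for every bounded $F$ that is continuously differentiable in each variable and for which the series converges absolutely and uniformly.

*Proof.* Put $\Phi=-\log\varpi$. For finite $I$, let $\delta_I=\sum_{i\in I}(b_i\Phi'(\zeta_i)-\partial_ib_i)$. Integration by parts gives (14) for $\delta_I$ and the sum over $I$. It also gives
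$$\mathbb E\delta_I^2=\sum_{i\in I}\mathbb E[b_i^2\Phi''(\zeta_i)]+\sum_{i,j\in I}\mathbb E[\partial_jb_i\,\partial_ib_j].$$
Here $\mathbb E\Phi''(\zeta_i)<\infty$. Cauchy's estimate in the directions $(\pm r_j)_{j\in I}$ gives $\sum_{j\in I}r_j|\partial_jb_i|\le B_i$. Hence
$$\sum_{i,j\in I}|\partial_jb_i\,\partial_ib_j|\le\sum_{i,j\in I}(r_j\partial_jb_i/r_i)^2\le\sum_{i\in I}(B_i/r_i)^2 .$$
Thus $\delta_I$ converges in $L^2$ as $I$ increases, and the limit satisfies (14). ∎

*Proof of Theorem 1(b).* Choose $y_1>y$ with $\rho(y_1)<D$. We place independent randomness on $\log\theta'$, an idea taken from Shavgulidze's measures on groups of diffeomorphisms; see [21].

*Step 1: the random warp.* Let $\psi_{jk}(t)=\psi(2^jt-k)$, $j\ge0$, be Meyer's wavelets [22]. Include the translates of the scaling function at $j=0$, without changing notation. Define $\Psi_{jk}$ by
$$\widehat\Psi_{jk}(\omega)=\widehat\psi_{jk}(\omega)/\cosh(y\omega).$$
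For $|v|\le y$, the $l$th derivative of $e^{-v\omega}/\cosh(y\omega)$ is uniformly $O(\langle\omega\rangle^{-l})$. Therefore
$$|\Psi_{jk}(z)|\le C\langle2^j\operatorname{Re}z-k\rangle^{-4}\quad\text{on }\overline\Sigma_y .\tag{15}$$
With independent variables $\zeta_*,\zeta_{jk}$ of density $\varpi$, put
$$\log\Omega=\kappa+\kappa^2\sum_{j,k}2^{-j/4}\zeta_{jk}\Psi_{jk},\qquad\theta(z)=\kappa\zeta_*+\int_0^z\Omega .$$
For small $\kappa>0$, condition (2) holds.

Set $r_*=1$ and $r_{jk}=\langle2^{-j}k\rangle^{-2}$. By (15), complex changes of the variables within these radii change $\log\Omega$ by $O(\kappa^2\langle z\rangle^{-2})$ and $\theta$ by $O(\kappa)$. Fix $\kappa$ so small that $\theta(\overline\Sigma_y)\subset\Sigma_{y_1}$ for all these parameter values.

The law of $\Omega$ is invariant under integer shifts. An independent uniform shift in $[0,1]$ turns it into a process of class $\mathcal W_y$. By conditioning on that shift, it suffices to show that, for each $t_0$, the value $\Omega(t_0)$ is not almost surely a function of $X$. The constant in the theorem is then $c=\mathbb E\operatorname{Var}(\Omega(0)\mid X)$ for the shifted process.

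Suppose that $\Omega(t_0)=\mathcal A(Z\circ\theta)$ almost surely, for a measurable $\mathcal A$. Let the $\xi_k$ be further independent variables with density $\varpi$, and give them radii one. For real $\xi$, the perturbation in (10) belongs to the Cameron–Martin space of $Z$. By the Cameron–Martin theorem and Fubini's theorem, we can fix a path $f$ and a rational $\epsilon$ as in Lemma 6 such that
$$\Omega(t_0)=\mathcal A(f_\xi\circ\theta)\quad\text{for almost every }(\xi,\zeta).\tag{16}$$
From now on $X=f_\xi\circ\theta$, and expectations are over $(\xi,\zeta)$.

*Step 2: a variation that fixes $X$.* Put $q_\xi^*(z)=\overline{q_{\bar\xi}(\bar z)}$. Replacing $q_\xi$ by $q_\xi+q_\xi^*$ or by $\mathrm i(q_\xi-q_\xi^*)$ preserves (11). We may thus assume that $q_\xi$ is real for real arguments and is nonzero with positive probability.

The function $Q=-q_\xi'\circ\theta$ and its derivative are rapidly decreasing on $\overline\Sigma_y$, uniformly in the complex parameters. Expand $\frac12(Q(t+\mathrm iy)+Q(t-\mathrm iy))$ as $\sum c_{jk}\psi_{jk}$. Taking Fourier transforms gives $Q=\sum c_{jk}\Psi_{jk}$. One integration by parts gives
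$$|c_{jk}|\le C2^{-j}\langle2^{-j}k\rangle^{-4}.$$
Define
$$\mathcal D=\sum_k\frac{\langle k\rangle^pV_\xi(k\lambda)}{\epsilon}\frac{\partial}{\partial\xi_k}+\sum_{j,k}\frac{2^{j/4}c_{jk}}{\kappa^2}\frac{\partial}{\partial\zeta_{jk}}-\frac{q_\xi(\theta(0))}{\kappa}\frac{\partial}{\partial\zeta_*}.$$
Its coefficients satisfy the hypotheses of Lemma 7, because $V_\xi$ is rapidly decreasing and
$$\sum_{j,k}2^{-3j/2}\langle2^{-j}k\rangle^{-4}<\infty .$$
By (11), $\mathcal Df_\xi=V_\xi$. Also $\mathcal D\log\Omega=-q_\xi'\circ\theta$, and integration gives $\mathcal D\theta=-q_\xi\circ\theta$. Consequently, for every $t$,
$$\mathcal DX(t)=V_\xi(\theta(t))-f_\xi'(\theta(t))\,q_\xi(\theta(t))=0 .$$
For fixed $t$, all these series converge absolutely and uniformly.

*Step 3: the contradiction.* Apply Lemma 7 to the vector field $q_\xi'(\theta(t_0))\,\mathcal D$. In (14), take smooth bounded functions of finitely many values of $X$. This gives $\mathbb E[\delta\mid X]=0$. By (16), it follows that $\mathbb E[\delta\log\Omega(t_0)]=0$. On the other hand, (14) gives
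$$\mathbb E[\delta\log\Omega(t_0)]=-\mathbb E\big[q_\xi'(\theta(t_0))^2\big].$$
With positive probability $q_\xi$ is a nonconstant analytic function. Moreover, $\theta(t_0)$ has a density and is independent of $\xi$. The right side is therefore negative, a contradiction. ∎

## V. Concluding Remarks

At a fixed input spectrum, recovery of a local bandwidth of class $\mathcal W_y$ is decided by comparing the Rice rate (4) with the Landau rate. For lowpass inputs the obstruction persists even when the whole signal is observed, so neither more levels nor a different estimator can remove it. A spectral gap removes it for sufficiently smooth warps.

Three questions remain. First, our arguments do not decide the case $\rho(y)=D$. Second, Theorem 1(a) uses the stationarity of $\Omega$, and the estimate (3) uses its law. We have removed both requirements only when $\rho(0)>D$. Third, the proofs give no convergence rate in terms of the level spacing and the record length, and no efficient algorithm.

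## References

[1] M. Pawlak, D. Rzepka, and M. Miśkowicz, "Nonparametric estimation of local bandwidth from level crossings sampling."

[2] J. Clark, M. Palmer, and P. Lawrence, "A transformation method for the reconstruction of functions from nonuniformly spaced samples," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 33, pp. 1151–1165, 1985.

[3] D. Wei and A. V. Oppenheim, "Sampling based on local bandwidth," in *ACSSC 2007*, pp. 1103–1107.

[4] J. Königs, C. Bockelmann, and A. Dekorsy, "Instantaneous bandwidth estimation from level-crossing samples via LSTM-based encoder-decoder architecture," arXiv:2405.08632, 2024.

[5] M. Clerc and S. Mallat, "Estimating deformations of stationary processes," *Ann. Statist.*, vol. 31, pp. 1772–1821, 2003.

[6] E. Anderes and S. Chatterjee, "Consistent estimates of deformed isotropic Gaussian random fields on the plane," *Ann. Statist.*, vol. 37, 2009.

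[7] X.-G. Xia and Z. Zhang, "On a conjecture on time-warped band-limited signals," *IEEE Trans. Signal Process.*, vol. 40, 1992. See also "A note on the Clark conjecture on time-warped bandlimited signals," arXiv:2407.01083.

[8] A. Eremenko and P. Yuditskii, "Comb functions," arXiv:1109.1464.

[9] B. F. Logan, "Information in the zero crossings of bandpass signals," *Bell Syst. Tech. J.*, vol. 56, pp. 487–510, 1977.

[10] A. Qiu and Q. Xie, "A nonuniform-sampling theory for static multi-threshold sampling," arXiv:2609.22180, 2026.

[11] H. J. Landau, "Necessary density conditions for sampling and interpolation of certain entire functions," *Acta Math.*, vol. 117, pp. 37–52, 1967.

[12] N. Feldheim, "Zeroes of Gaussian analytic functions with translation-invariant distribution," *Israel J. Math.*, vol. 195, 2013, arXiv:1105.3929.

[13] G. Lindgren, *Stationary Stochastic Processes: Theory and Applications*. CRC Press, 2012.

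[14] D. Aldous and R. Lyons, "Processes on unimodular random networks," *Electron. J. Probab.*, vol. 12, pp. 1454–1508, 2007.

[15] Y. Wu and S. Verdú, "Rényi information dimension: Fundamental limits of almost lossless analog compression," *IEEE Trans. Inf. Theory*, vol. 56, pp. 3721–3748, 2010.

[16] E. Arbarello, M. Cornalba, P. Griffiths, and J. Harris, *Geometry of Algebraic Curves*, vol. I. Springer, 1985.

[17] V. M. Sidelnikov and S. O. Shestakov, "On insecurity of cryptosystems based on generalized Reed–Solomon codes," *Discrete Math. Appl.*, vol. 2, pp. 439–444, 1992.

[18] A. I. Bufetov and R. V. Romanov, "Division subspaces and integrable kernels," *Bull. London Math. Soc.*, vol. 51, 2019.

[19] A. Beurling and P. Malliavin, "On the closure of characters and the zeros of entire functions," *Acta Math.*, vol. 118, pp. 79–93, 1967.

[20] R. M. Redheffer, "Completeness of sets of complex exponentials," *Adv. Math.*, vol. 24, pp. 1–62, 1977.

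[21] V. I. Bogachev, *Differentiable Measures and the Malliavin Calculus*. American Mathematical Society, 2010.

[22] Y. Meyer, *Wavelets and Operators*. Cambridge University Press, 1992.
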